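# The Computational Price of Reusing One Generative Model for All Conditional Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with generative conditional independence tests needs samples from many conditional distributions. Zhao, Yang, Li and Fukumizu proposed to obtain all of them from one joint model that is trained once. We determine the worst-case cost of this design, up to logarithmic factors. Suppose that the low-dimensional marginals of the data have $\beta\ge2$ derivatives. From $N$ observations, separate models attain total variation error $N^{-\beta/(2\beta+j)}$ on queries involving $j\ge2$ variables. So does one joint model with unlimited training time. If one-way functions exist, the optimal rate for a joint model trained in polynomial time is $N^{-2/(j+4)}$, however large $\beta$ is. More strongly, on our hard instances every such model is matched, at all query sizes simultaneously, by a training point plus Gaussian noise. In particular, a model with the best polynomial-time rate on pairs is inconsistent on seven variables. The instances are additive Gaussian noise models with a known graph of in-degree two. The existence of one-way functions is also necessary for this gap on samplable families. Finally, when Markov blankets are bounded, we give an efficient joint model whose rate has an exponent independent of the query size.

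## 1 Introduction

Constraint-based causal discovery recovers a graph on variables $X=(X_1,\dots,X_p)$ by testing conditional independence (CI) hypotheses
$$H_0:\ X_i\perp\!\!\!\perp X_{i'}\mid X_S$$
for conditioning sets $S$ of increasing size [1]. The conditional randomization test (CRT) handles nonlinear dependence with any test statistic, provided that one can sample from the law $P_{i\mid S}$ of $X_i$ given $X_S$ [2, 3].

Fitting a generative model for every pair $(i,S)$ is expensive. Zhao et al. [4] instead train one flow matching (FM) model [5] of the whole vector and answer every query by imputation. Their guarantee assumes a small FM risk in dimension $p$. A query, however, involves only a few variables, and a dedicated model can be accurate even when the joint law cannot be learned. The basic question about reuse is therefore whether one efficiently trained joint model can be as accurate as the dedicated models it replaces.

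Several computational obstacles to generative modeling are known. Learning a full distribution can be hard [6], as can conditioning a diffusion model [7] or sampling by denoising [8]. Sampling from prescribed low-order moments is hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [9]. The closest results use digital signatures. Building on Dwork et al. [10], Ullman and Vadhan [11] showed that efficiently generated synthetic data with accurate two-way marginals cannot be private. Risteski and Vuong [12] constructed Ising models on which an efficient learner must either replay its data or generate very rare configurations.

These results do not settle our question. We have samples, impose no privacy constraint, and ask only for low-dimensional accuracy. On a fixed finite alphabet, replaying the data already gives error $O(\sqrt{\log p/N})$, so memorization costs nothing. For continuous data, it is classical that nonnegative kernels exploit only two derivatives [13]. In fixed dimension, better estimators remove that limit. We show that for joint models of many variables it applies to every polynomial-time method.

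**The paper makes four contributions.** *(1) The optimal rate.* We find the accuracy attainable by efficient joint models, including the trade-off between query sizes. *(2) Consequences for CI testing.* The lower bound holds for additive noise models with a known graph. It gives sample sizes at which separate models calibrate the CRT for every statistic and no efficient joint model does. *(3) The minimal assumption.* The gap occurs on a samplable family if and only if one-way functions exist. *(4) An algorithm for sparse graphs.* Bounded Markov blankets remove the trade-off, even when the graph is unknown.

The idea of enforcing signature checks through pairwise marginals comes from [11]. Two further steps are new here. We force continuous outputs to lie within about $\sqrt{\varepsilon}$ of a training point, where $\varepsilon$ is the pairwise error, while keeping the marginals smooth. We then show that no perturbation of that size, however correlated across coordinates, can hide the sampling noise.

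Section 2 states the results. Appendix A records the background facts, Appendix B gives the constructions, and Appendix C contains the proofs.

## 2 Methods

### 2.1 Joint models as conditional resamplers

Fix integers $\beta,k\ge2$ and a constant $L\ge1$. The training set $\mathcal D$ consists of $N$ independent draws from a law $P$ on $\mathbb R^p$, where $p\le N^{O(1)}$. The symbol $\lesssim$ hides constants and powers of $\log N$.

**Assumption 1 (Smooth marginals).** For every $S$ with $1\le|S|\le k$, the marginal $P_S$ has a density $\rho_S$ whose weak derivatives satisfy $\|\partial^\alpha\rho_S\|_{L^1}\le L$ for $|\alpha|\le\beta$. Also, $P(|X_i|>L\log N)\le1/N$ for every $i$.

A *learner* reads $\mathcal D$ and outputs a *generator*, which is a circuit that maps random bits to $\mathbb R^p$. Appendix A fixes the numerical precision. Flows, diffusions, autoregressive models and ancestral samplers are all covered. For a generator with law $Q$, define
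$$\delta_j(Q)=\max_{|S|<j,\ i\notin S}\mathbb E_{X_S\sim P_S}\,d_{\rm TV}(Q_{i\mid S},P_{i\mid S}),\qquad \varepsilon_j(Q)=\max_{|S|\le j}d_{\rm TV}(Q_S,P_S).$$
Thus $\delta_j$ is the resampling error on queries with at most $j$ variables, when exact conditioning of $Q$ is granted for free. For any versions of the conditionals,
$$\varepsilon_j/j\le\delta_j\le2\varepsilon_j,\tag{1}$$
so we state the results for $\varepsilon_j$.

Let $Q^h$ be the law of a uniformly chosen training point plus $\mathcal N(0,h^2I_p)$ noise. This is an FM model that has memorized its data: minimize the empirical FM loss over all velocity fields, stop the flow at $t=1/(1+h)$, and divide by $t$. Put
$$r_j(h)=h^2+\min\{1,(Nh^j)^{-1/2}\}.$$
Standard density estimation gives three benchmarks.

**Proposition 1.** Under Assumption 1, the following hold with probability $1-O(1/N)$, for all $j\le k$.

(a) Separate estimates $\widehat P_S$, computed in polynomial time, satisfy $d_{\rm TV}(\widehat P_S,P_S)\lesssim N^{-\beta/(2\beta+j)}$ for all $|S|=j$.

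(b) One generator of polynomial size, found by exhaustive search, satisfies $\varepsilon_j\lesssim N^{-\beta/(2\beta+j)}$.

(c) For all $h\in\{1/N,2/N,\dots,1\}$, we have $\varepsilon_j(Q^h)\lesssim r_j(h)$.

The exponent in (a) is the usual minimax exponent in dimension $j$. By (b), neither statistics nor model size stands in the way of reuse.

### 2.2 The price of reuse

A family $\{P_\theta\}$ is *samplable* if a random index $\theta$, and then observations from $P_\theta$, can be drawn in time polynomial in $N$. Our hard instances are additive structural equation models
$$X_v=c_v+\sum_{u\in{\rm Pa}(v)}w_{uv}f(X_u)+\xi_v,\qquad \xi_v\overset{\rm iid}{\sim}\mathcal N(0,1).\tag{2}$$
Here $|{\rm Pa}(v)|\le2$, $w_{uv}=\pm1$, and $|c_v|,\|f\|_\infty=O(\log N)$. The derivatives of $f$ of orders $1,\dots,\beta$ are bounded independently of $N$.

**Theorem 1 (Efficient joint models cannot beat memorization).** Suppose that one-way functions exist. For all integers $\beta,k\ge2$ there are constants $L,c>0$ and a samplable family of models (2) that satisfy Assumption 1 for large $N$. The graph and $f$ do not depend on $\theta$.

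For every polynomial-time learner, the following holds with probability $1-o(1)$ over $\theta$, $\mathcal D$ and the learner's randomness. Let $Q$ be its output and put $h=\sqrt{\varepsilon_2(Q)}$. For all $2\le j\le k$,
$$\boxed{\ \varepsilon_j(Q)\ \ge\ \frac{c}{\log N}\,r_j(h).\ }\tag{3}$$
Moreover, if $Nh^j\le1/\log N$, then $\varepsilon_j(Q)\ge1-o(1)$.

Proposition 1(c) matches (3) at every order $j\ge2$. The errors of any efficient joint model on this family are therefore no better than the bias–variance curve of a single bandwidth.

**Corollary 1 (Rates).** Suppose that one-way functions exist, $L$ is large enough and $2\le j\le k$. Up to logarithmic factors, the optimal polynomial-time rate for $\varepsilon_j$ and $\delta_j$ under Assumption 1 is $N^{-2/(j+4)}$. No polynomial-time learner attains it for two different values of $j$. If $k\ge7$, a polynomial-time learner with $\varepsilon_2\lesssim N^{-1/3}$ on the family of Theorem 1 has $\varepsilon_7\to1$ there.

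For example, take very smooth data and conditioning sets of size seven. Separate models reach error $\varepsilon$ with nearly $\varepsilon^{-2}$ observations. An efficient joint model needs about $\varepsilon^{-6}$.

**Corollary 2 (Type-I error).** Fix the number $B$ of CRT copies. In the setting of Theorem 1, with probability $1-o(1)$ there are a true null hypothesis with $|S|<k$ and a statistic, depending on $P_\theta$ and $Q$, with the following property. On $n\ge N^{4/(k+4)}\log^3N$ fresh observations, the CRT that resamples exactly from $Q_{i\mid S}$ returns its smallest p-value, $1/(B+1)$, with probability $1-o(1)$.

With separate models, the excess type-I error is $\lesssim nN^{-\beta/(2\beta+k)}$ for every statistic, by Proposition 1(a) and the bound recalled in Appendix A. If $k\ge5$ and $\beta>4k/(k-4)$, this tends to zero for some of the same $n$.

The dimension in Theorem 1 is a large power of $N$. If latent variables are allowed, the gap also occurs in much lower dimension, and with $p<N$ once $k\ge10$.

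**Theorem 2 (Small dimension).** Suppose that one-way functions exist. For some $L$, there is a samplable family satisfying Assumption 1 with $p\le N^{9/k}$ on which every polynomial-time learner has $\varepsilon_k\ge cN^{-2/(k+4)}/\sqrt{\log N}$ with probability $1-o(1)$.

### 2.3 When the price can be avoided

**Theorem 3 (The assumption is necessary).** Suppose that one-way functions do not exist. For every samplable family satisfying Assumption 1 there is a polynomial-time learner such that, for infinitely many $N$, with probability $1-O(1/N)$,
$$\varepsilon_j\lesssim N^{-\beta/(2\beta+j)}\quad\text{for all }j\le k.$$

For $\beta\ge3$, the conclusion of Theorem 1 is thus equivalent to the existence of one-way functions.

The hard graphs contain nodes with many children. The next result shows that this feature is essential.

**Assumption 2 (Bounded Markov blankets).** For each $i$, the conditional density $\rho_i(\cdot\mid X_{-i})$ depends on at most $D\le k-1$ coordinates, which are unknown. Also, $P\{\rho_i(X_i\mid X_{-i})>L\log N\}\le1/N$.

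**Theorem 4 (Reuse on sparse graphs).** Under Assumptions 1 and 2, Algorithm 1 runs in polynomial time and, with probability $1-O(1/N)$, returns a generator with
$$\varepsilon_k\lesssim N^{-\beta/(2\beta+D+1)}.$$

No mixing, faithfulness or log-concavity is needed, and the exponent involves neither $k$ nor $p$. Every model (2) with out-degree at most $d$ qualifies, with $D=2d+2$, any $k>D$ and a suitable $L$. The algorithm performs one Gibbs sweep with learned conditionals [14], starting from a training point as in [15].

## 3 Conclusion

Replacing query-specific models by one joint generator is free statistically but costly computationally. In the worst case, efficient training exploits only two derivatives and must favor one query size. Bounded in-degree does not prevent this, while bounded Markov blankets do.

The lower bound concerns answers that are conditionals of one efficiently samplable law. It does not apply to a shared network whose answers may be mutually incompatible. It is also consistent with the theorems of [4], which assume a small joint risk. The hard instances are cryptographic and Corollary 2 uses a worst-case statistic, so neither predicts failure on a particular dataset.

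## Appendix A. Preliminaries

### A.1 Conditional randomization test

The CRT redraws the column $X_i$ of an $n$-row test sample $B$ times, using an estimate of $P_{i\mid S}$. For a statistic $T$, its p-value is $(1+\#\{b:T^{(b)}\ge T\})/(B+1)$. If the estimate is independent of the test sample, the excess type-I error is at most $n$ times its mean conditional total variation error [3, Theorem 4].

### A.2 Cryptographic facts

One-way functions are meant in the standard sense, against probabilistic polynomial-time algorithms.

**Fact 1 [16].** If one-way functions exist, there is a polynomial-time signature scheme for $\lambda$-bit messages with the following properties. Verification is deterministic and accepts every honestly produced signature. A polynomial-time algorithm, given the verification key and a signing oracle, produces an accepted signature on an unqueried message with probability $\lambda^{-\omega(1)}$.

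We pad keys and signatures to fixed lengths. Verification is then an efficiently constructible circuit of AND and NOT gates with at most $\lambda^{d_0}$ nodes, inputs included, for a constant $d_0$.

**Fact 2 [17].** Suppose that one-way functions do not exist. Let $F_N$ be a polynomial-time computable function of a uniform string $\omega$ of polynomial length. There is a randomized polynomial-time algorithm $\mathcal I$ such that, for infinitely many $N$, the laws of $(\omega,F_N(\omega))$ and $(\mathcal I(1^N,F_N(\omega)),F_N(\omega))$ are within $1/N$ in total variation.

### A.3 Numerical precision

Learners see each coordinate clipped to $[-N,N]$ and rounded to mesh $2^{-N}$. A generator outputs a cell of this mesh, and $Q$ is uniform within cells. The sampler of a samplable family may err by $2^{-N}$ in total variation on the rounded data.

Upper bounds are described in real arithmetic. By Assumption 1, clipping and averaging over cells of side at most $1/N$ move each $P_S$ by $O(1/N)$. Both operations contract total variation. Every $\widehat P_S$ can therefore be replaced by a rational histogram of polynomial size, without changing any rate.

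## Appendix B. Constructions

### B.1 The hard family

The construction has integer parameters $q,m$ with
$$N^{2/\lfloor k/2\rfloor}\le q\le N^2,\qquad N^{2/(k+4)}\log N\le m\le N^2.$$
Put $A=\lceil\log N\rceil$, $\ell=\lceil3\log_2N\rceil$ and $\lambda=\lfloor N^{1/(d_0(k+4))}\rfloor$. The verification circuit then has $s\le N^{1/(k+4)}$ nodes.

**Link function.** Let $\sigma$ be odd with $\sigma'(u)=c_\beta(1-4u^2)_+^{\beta+1}$, normalized by $\sigma(1/2)=1$. Put $f(y)=A\sigma(y/A)$. Then $f$ is odd and nondecreasing, and it equals $A$ on $[A/2,\infty)$. By concavity,
$$f(y)\ge\min\{2y,A\}\qquad(y\ge0).\tag{4}$$

**Gates.** The *bit* of node $v$ is $\mathbf 1\{X_v>0\}$. We use the following instances of (2).

| Gate | Weights | $c_v$ |
|---|---|---|
| constant | none | $\pm A$ |
| NOT | $-1$ | $0$ |
| AND | $1,1$ | $-A$ |
| OR | $1,1$ | $A$ |
| storage of 1 | $1$ | $0$ |
| storage of 0 | $-1$ | $-2A$ |

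Suppose that all parents of a gate exceed $A/2$ in absolute value and that $|\xi_v|<A/4$. Then $|X_v|>A/2$ and the gate has the intended bit. For a storage gate this is the AND of its parent's bit and the stored bit. If the parent's bit is 0, a storage gate equals $-A+\xi_v$ whichever bit it stores.

**Hubs.** There are $kq$ independent standard normal root nodes $Z_i$, divided into groups $I_1,\dots,I_k$ of size $q$.

**Coins.** A coin is a path $Y_1\to\dots\to Y_N$ with $Y_{l+1}=f(Y_l)+\xi_{l+1}$. Its output is $Y_N$.

- There are $\ell$ *free* coins, with $Y_1=\xi_1$. By symmetry, their output bits form a uniform *tag* $\nu\in\{0,1\}^\ell$.
- Each hub $i$ has $m$ *attached* coins, with $Y_1=f(Z_i)+\xi_1$. Their output bits are $b_{i1},\dots,b_{im}$, with average $\bar b_i$.

**The index.** Draw a key pair and sign each of the polynomially many messages $(\nu,i,t,b)$, where $\nu\in\{0,1\}^\ell$, $i$ is a hub, $t\le m$ and $b\in\{0,1\}$. Messages are padded to length $\lambda$. The index $\theta$ consists of the verification key and these signatures.

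**Modules.** Each pair $(i,t)$ has its own module of gates. The module reads only the outputs of the free coins and of coin $(i,t)$, and it has two parts.

- The *table* computes, for every possible $(\nu,b)$, the indicator that its inputs equal $(\nu,b)$. This indicator feeds one storage gate for each bit of the signature of $(\nu,i,t,b)$. For each signature position, an OR tree combines the storage gates over all $(\nu,b)$. The table thus outputs the signature of $(\nu,i,t,b_{it})$, and we say that the observation *looks up* this message.
- The *verifier* is a copy of the verification circuit. It reads the coin outputs, the table outputs, and constant gates holding the key, $i$, $t$ and the padding.

Finally, add $k+1$ isolated nodes. The graph has polynomial size and does not depend on $\theta$.

The family is samplable. Indeed, $f$ is a rational spline, the map from noise to data has Lipschitz constant $e^{O(p)}$, and each coordinate has density at most one. Polynomially many digits therefore give the rounded data correctly, except with probability $2^{-N}$.

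### B.2 The learner for sparse graphs

**Algorithm 1.** Split $\mathcal D$ into three equal parts and put $M=L\log N$.

1. On the first part, form the conditional density of $X_i$ given $X_\Gamma$ under $\widehat P_{\Gamma\cup\{i\}}$, for all $i$ and all $\Gamma\not\ni i$ with $|\Gamma|\le D$. Cap it at $M$, restrict it to $[-M,M]$, and spread the lost mass uniformly on $[0,1]$. These are the *candidates* for $i$.
2. Let $\mathcal F_i$ consist of the sets $\{x:\pi(x_i\mid x_{-i})>\pi'(x_i\mid x_{-i})\}$ for candidates $\pi,\pi'$. Define
$$e(\pi,F)=\mathbb E_P\Big[\mathbf 1_F(X)-\int\mathbf 1_F(y,X_{-i})\,\pi(y\mid X_{-i})\,dy\Big],$$
and let $\hat e$ be its empirical version on the second part. Select the candidate $\pi_i$ that minimizes $\max_{F\in\mathcal F_i}|\hat e(\pi,F)|$. Call its conditioning set $\Gamma_i$.
3. Join each $i$ to the members of $\Gamma_i$. Every subgraph has average degree at most $2D$, so repeatedly removing a vertex of least degree gives a proper coloring with $2D+1$ colors.
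4. To generate, pick a uniform row of the third part. For each color in turn, redraw every $x_i$ of that color from $\pi_i(\cdot\mid x_{\Gamma_i})$.

## Appendix C. Theoretical Results

### C.1 Notation

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$. A superscript $(a)$ refers to training observation $a$. For an arbitrary point $x$, we write $z_i$, $\nu(x)$, $b_{it}(x)$ and $\bar b_i(x)$ for the quantities read from its coordinates. The standard normal density and distribution function are $\varphi$ and $\Phi$.

For one observation from the hard family, let $\mathcal G$ be the event that all $|\xi_v|<A/4$ and all coin outputs exceed $A/2$ in absolute value. On $\mathcal G$, every gate works as intended and every verifier accepts. Put
$$\eta=P_\theta(\mathcal G^c),\qquad g(z)=P_\theta(b_{it}=1\mid Z_i=z).$$
Neither depends on $\theta$.

### C.2 Proof of (1) and Proposition 1

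The mean error of query $(i,S)$ equals $d_{\rm TV}(P_SQ_{i\mid S},P_{S\cup\{i\}})$. Also, $d_{\rm TV}(P_SQ_{i\mid S},Q_{S\cup\{i\}})=d_{\rm TV}(P_S,Q_S)$. The triangle inequality gives $\delta_j\le2\varepsilon_j$ and $\varepsilon_j\le\varepsilon_{j-1}+\delta_j$, which prove (1).

Let $K$ be either $\varphi$, with $r=2$, or a polynomial kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\beta-1$, with $r=\beta$. For $|S|=j$ and $h\le1$, let $\tilde\rho_S$ be the product-kernel estimate with bandwidth $h$. Taylor's formula with integral remainder gives $\|\mathbb E\tilde\rho_S-\rho_S\|_1\le Ch^r$.

The integrated variance of $\tilde\rho_S$ is at most $C/(Nh^j)$. Apply Cauchy–Schwarz on the cube of half-width $(L+1)\log N$. Outside this cube, the expected absolute mass of $\tilde\rho_S$ is $O(1/N)$. Hence
$$\mathbb E\|\tilde\rho_S-\rho_S\|_1\lesssim h^r+(Nh^j)^{-1/2}+1/N.\tag{5}$$
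Changing one observation changes this norm by at most $C/N$. By McDiarmid's inequality, its deviation is at most $C\sqrt{\log N/N}$ for all $S$ and polynomially many $h$ at once, with probability $1-O(1/N)$.

The normal kernel gives (c). For (a), use the other kernel with $h=N^{-1/(2\beta+j)}$, take the positive part and normalize. This at most doubles the $L^1$ error.

For (b), repeat the argument for (c) with $N^{k+2}$ draws and $h=1/N$. It shows that some generator of a fixed polynomial size has $\varepsilon_k\lesssim1/N$. Among generators of that size, minimize
$$\max_{|S|\le k}N^{\beta/(2\beta+|S|)}\,d_{\rm TV}(Q_S,\widehat P_S).$$
The minimum is $\lesssim1$ by (a), and the triangle inequality gives (b). ∎

### C.3 Theoretical analysis of the hard family

**Lemma 1 (Coins).** We have $\eta=N^{-\omega(1)}$. The function $g$ is nondecreasing. For each $R$ there is $\kappa_R\in(0,1]$ such that $g'\ge\kappa_R$ on $[-R,R]$ for large $N$.

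*Proof.* Some noise reaches $A/4$ in absolute value with probability at most $2pe^{-A^2/32}$.

Cut a coin into blocks of $n_0=\lceil\log_2A\rceil+1$ nodes. Given the past, the first node of a block has absolute value at least 1 with probability at least $1/4$. The remaining noises in the block all share its sign with probability at least $1/(2A)$. In that case, (4) shows that the block ends at absolute value at least $A$. All blocks fail with probability at most $(1-1/(8A))^{\lfloor N/n_0\rfloor}$. After one success, noises smaller than $A/4$ keep the path above $A/2$ in absolute value. A union bound over the coins proves the first claim.

Let $\gamma(y)=\mathbb P(Y_N>0\mid Y_1=y)$. This function is nondecreasing, and $\gamma(-y)=1-\gamma(y)$. Put $a_l=\min\{4(3/2)^{l-1},A/2\}$. If $Y_l\ge a_l$ and $\xi_{l+1}\ge-a_l/2$, then (4) gives $Y_{l+1}\ge a_{l+1}$. Therefore
$$1-\gamma(4)\le\sum_{l<N}e^{-a_l^2/8}\le\sum_{l\ge0}e^{-2(9/4)^l}+Ne^{-A^2/32}\le\tfrac14 .$$
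So $\gamma(4)-\gamma(-4)\ge1/2$. The function $G(y)=\mathbb E\gamma(y+\xi)$ then satisfies
$$G'(y)=\int\varphi(u-y)\,d\gamma(u)\ge\tfrac12\varphi(|y|+4).$$
Finally, $g=G\circ f$, $|f(z)|\le c_\beta|z|$, and $f'\to c_\beta$ uniformly on $[-R,R]$. ∎

**Lemma 2 (Smoothness).** Every $P_\theta$ satisfies Assumption 1, with $L$ depending only on $\beta$ and $k$.

*Proof.* The tail condition follows from $|X_v|\le4A+|\xi_v|$.

Fix $|S|\le k$, and let $V$ consist of $S$ and its ancestors. The density of $X_V$ is
$$\rho_V(x)\propto\exp\Big(-\tfrac12\sum_{v\in V}\xi_v(x)^2\Big),\qquad \xi_v(x)=x_v-c_v-\sum_uw_{uv}f(x_u).$$
For $\alpha$ supported on $S$, integrating out $V\setminus S$ gives $\|\partial^\alpha\rho_S\|_1\le\mathbb E|\partial^\alpha\rho_V/\rho_V|$.

Call $v\in V$ *active* at $x$ if $v\in S$, or if $v$ has a parent $u\in S$ with $|x_u|\le A/2$. For inactive $v$, the residual $\xi_v$ is locally constant in $x_S$. For active $v$, the derivatives of $\xi_v^2$ of orders $1,\dots,\beta$ are bounded by $C(1+|\xi_v|)$. By the chain rule,
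$$\Big|\frac{\partial^\alpha\rho_V}{\rho_V}\Big|\le C\Big(\sum_{v\text{ active}}(1+|\xi_v|)\Big)^{\beta}.$$

On $\mathcal G$, a node that has children and satisfies $|x_u|\le A/2$ is either a hub or a non-final node of a coin. The latter has one child. A hub has at most $k$ children in $V$, because the ancestors of any one node meet at most one attached coin. Thus, on $\mathcal G$, the active nodes lie in a deterministic set of size at most $k+k^2$, and this event contributes at most a constant to the expectation. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cp^\beta\sqrt\eta=o(1)$. ∎

**Lemma 3 (Pairwise accuracy forces near-copies).** For every polynomial-time learner, the following holds with probability $1-o(1)$. If $\varepsilon:=\varepsilon_2(Q)\le N^{-2/(k+4)}$, there is a measurable map $a:\mathbb R^p\to[N]$ such that
$$\mathbb E_{x\sim Q}\big|g(z_i)-g(Z_i^{(a(x))})\big|\le\Delta\quad\text{for every hub }i,\tag{6}$$
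where $\Delta=C\big(\sqrt\varepsilon+\sqrt{\log N/m}\big)$ and $C\ge1$.

*Proof.* **Step 1: the generator does not forge.** Call $x$ a *forgery* if, for some $(i,t)$, its table output is a valid signature of $(\nu(x),i,t,b_{it}(x))$ and no training observation looked up that message.

On $\mathcal G$, an observation is determined by its noises, the verification key and the signatures it looks up. This is because all other storage gates equal $-A+\xi_v$.

An attacker can therefore simulate $\mathcal D$. It draws the noises, aborts if $\mathcal G$ fails for some observation, and requests each looked-up signature once. It then runs the learner, draws $x\sim Q$, and searches the modules for a forgery. Given $\lambda$, it can guess $N$ among polynomially many values. Fact 1 and Lemma 1 give $\mathbb E\,Q(\text{forgery})=N^{-\omega(1)}$.

By Markov's inequality, $Q(\text{forgery})\le1/m$ with probability $1-o(1)$. With probability $1-o(1)$ the training tags are also distinct and, by Hoeffding's inequality,
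$$|\bar b_i^{(a)}-g(Z_i^{(a)})|\le C\sqrt{\log N/m}\quad\text{for all }i,a.\tag{7}$$
Assume these events. Let $a(x)$ be the training index with tag $\nu(x)$, or 1 if there is none.

**Step 2: the bits are copied.** Consider the conditions that each gate of verifier $(i,t)$ has the correct bit and that its output is 1. There are at most $2s$ of them. For constants, NOT gates and the output, a condition involves at most two coordinates, so it fails under $Q$ with probability at most $\varepsilon+\eta$.

For an AND gate with input bits $u,u'$ and output bit $v$, use the polynomial
$$uu'-2uv-2u'v+3v.$$
It is zero when $v=uu'$ and lies in $[1,3]$ otherwise. Its mean is at most $3\eta$ under $P_\theta$, and hence at most $3\eta+8\varepsilon$ under $Q$.

Suppose that all the conditions hold and $x$ is not a forgery. Then $(\nu(x),i,t,b_{it}(x))$ was looked up in training. The tags are distinct, so $b_{it}(x)=b_{it}^{(a(x))}$. Averaging over $t$ and using $s\sqrt\varepsilon\le1$ gives
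$$\mathbb E_Q|\bar b_i(x)-\bar b_i^{(a(x))}|\le2s(8\varepsilon+3\eta)+1/m\le16\sqrt\varepsilon+2/m.\tag{8}$$

**Step 3: the hubs follow the bits.** Expand $(g(z_i)-\bar b_i)^2=g^2-2g\bar b_i+\bar b_i^2$. Each of $g^2$, $g\bar b_i$ and $\bar b_i^2$ is an average of $[0,1]$-valued functions of at most two coordinates. Under $P_\theta$, the bits $b_{it}$ are independent given $Z_i$, with mean $g(Z_i)$. Hence
$$\mathbb E_Q(g(z_i)-\bar b_i(x))^2\le\frac1{4m}+4\varepsilon.\tag{9}$$
Combining (7), (8) and (9) proves (6). ∎

The next lemma involves no computational assumption.

**Lemma 4 (Near-copies retain the sampling noise).** Let $2\le j\le k$ and $q^{\lfloor j/2\rfloor}\ge N^2$. With probability $1-o(1)$ over $\mathcal D$, every law $Q$ that satisfies (6), for some map $a$ and some $\Delta\in[1/N,N^{-1/(k+5)}]$, has
$$\varepsilon_j(Q)\ge\frac{c}{\sqrt{N\Delta^j\log N}+\log N}.\tag{10}$$

*Proof.* Let $J$ range over the powers of two in $[N^{1/(k+6)},N]$. Cut $\mathbb R$ into $J$ intervals of equal normal probability, and cut each into two halves of equal probability. On the $l$-th interval, let $\psi(z)\in\mathbb R^J$ be the $l$-th basis vector on the left half and its negative on the right half. Then $\mathbb E\psi(Z_i)=0$.

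For a set $S$ containing one hub from each of $I_1,\dots,I_j$, define
$$T_S(x)=\sum_{a=1}^N\prod_{i\in S}\langle\psi(z_i),\psi(Z_i^{(a)})\rangle.$$
For fixed $\mathcal D$, its mean under $P_\theta$ is zero. The average of $T_S$ over all such $S$ is
$$W(x)=\sum_{a=1}^N\prod_{l=1}^ju_{la}(x),\qquad u_{la}(x)=\frac1q\sum_{i\in I_l}\langle\psi(z_i),\psi(Z_i^{(a)})\rangle\in[-1,1].$$

**Step 1: each $T_S$ is small.** For fixed $x$, $T_S(x)$ is a sum of $N$ independent symmetric variables in $\{0,\pm1\}$, each with variance $J^{-j}$. It depends on $x$ through one of $(2J)^j$ patterns. Bernstein's inequality and a union bound give, with probability $1-o(1)$,
$$\|T_S\|_\infty\le C\big(\sqrt{NJ^{-j}\log N}+\log N\big)\quad\text{for all }S,J.\tag{11}$$

**Step 2: $W$ is large near every training point.** Put $r=\lfloor j/2\rfloor$ and define the unit vectors
$$\Psi_l(x)=q^{-1/2}(\psi(z_i))_{i\in I_l},\qquad \Psi'=\bigotimes_{l\le r}\Psi_l,\qquad \Psi''=\bigotimes_{r<l\le j}\Psi_l.$$
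Let $U'_a=\langle\Psi'(x),\Psi'(X^{(a)})\rangle=\prod_{l\le r}u_{la}(x)$, and define $U''_a$ likewise. Then $W=\sum_aU'_aU''_a$.

The Gram matrix of the vectors $\Psi'(X^{(a)})$ has unit diagonal, and its off-diagonal entries have second moment $(qJ)^{-r}$. Its expected squared Frobenius distance from the identity is thus at most $N^2(qJ)^{-r}\le1/J$. The same bound holds for $\Psi''$.

The sum of $1/J$ over our range is $o(1)$. So, with probability $1-o(1)$, both Gram matrices have operator norm at most $1.1$ for all $J$. It follows that $\sum_b(U'_b)^2\le1.1$ for every $x$, and therefore
$$\sum_{b\ne a}(U'_b)^2\le0.1+2(1-U'_a).$$
The same holds for $U''$.

For $u,v\in[-1,1]$ we have $1-uv\le(1-u)+(1-v)$. Hence, for all $x$ and $a$,
$$\begin{aligned}W(x)&\ge U'_aU''_a-\tfrac12\sum_{b\ne a}\big[(U'_b)^2+(U''_b)^2\big]\\&\ge0.9-2(1-U'_a)-2(1-U''_a)\\&\ge0.9-2\sum_{l\le j}\big(1-u_{la}(x)\big).\end{aligned}\tag{12}$$

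**Step 3: choosing $J$.** Put $\zeta=1/(100k)$, $R=\Phi^{-1}(1-\zeta)+1$ and $\kappa=\kappa_R$. Call a value $Z$ *safe* if $\Phi(Z)\in[\zeta,1-\zeta]$ and $\Phi(Z)$ is farther than $\zeta/(2J)$ from every multiple of $1/(2J)$.

A hub is unsafe with probability at most $4\zeta$. Since $q\ge N^{4/k}$, Hoeffding's inequality shows that, with probability $1-o(1)$, at most a fraction $5\zeta$ of each group is unsafe. This holds for every training observation and every $J$.

If $Z$ is safe and $\psi(z)\ne\psi(Z)$, then $|z-Z|\ge\zeta/(2J)$. Lemma 1 then gives $|g(z)-g(Z)|\ge\kappa\zeta/(2J)$.

Now take $Q$, $a$ and $\Delta$ as in the statement. Let $J$ be the largest power of two not exceeding $\kappa\zeta^2/(2\Delta)$, which lies in our range. By (6) and Markov's inequality, the expected fraction of $i\in I_l$ with $\psi(z_i)\ne\psi(Z_i^{(a(x))})$ is at most
$$5\zeta+\frac{2J\Delta}{\kappa\zeta}\le6\zeta.$$
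Thus $\mathbb E_Q[1-u_{l,a(x)}(x)]\le12\zeta$, and (12) gives $\mathbb E_QW\ge0.9-24k\zeta\ge1/2$.

Some $S$ therefore has $\mathbb E_QT_S-\mathbb E_{P_\theta}T_S\ge1/2$. This implies $\varepsilon_j(Q)\ge1/(4\|T_S\|_\infty)$. Since $1/J\le C\Delta$, the bound (11) gives (10). ∎

### C.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $q=m=N^2$. Lemma 2 gives Assumption 1. Work on the events of Lemmas 3 and 4, and note that $\varepsilon_j\ge\varepsilon_2=h^2$.

If $h>N^{-1/(k+4)}$, then $Nh^{j+4}>1$. So $(Nh^j)^{-1/2}<h^2$, and (3) follows.

Otherwise, Lemma 3 gives (6) with $\Delta=C(h+\sqrt{\log N}/N)$. This value lies in the range of Lemma 4, and $N\Delta^j\le C(Nh^j+1)$. Hence (10) gives
$$\varepsilon_j\ge\frac c{\log N}\min\{1,(Nh^j)^{-1/2}\}.$$
Together with $\varepsilon_j\ge h^2$, this proves (3).

Finally, suppose that $Nh^j\le1/\log N$. Lemma 3 then applies with $\Delta\le C(N\log N)^{-1/j}$. Fix a set $S$ of $j$ hubs, put $w=(N\sqrt{\log N})^{-1/j}$, and let
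$$F=\bigcup_{a\le N}\big\{z_S:\ |g(z_i)-g(Z_i^{(a)})|\le w\text{ for all }i\in S\big\}.$$
By (6), $Q_S(F)\ge1-j\Delta/w\to1$. By Lemma 1, for every fixed $R$,
$$P_\theta(Z_S\in F)\le2j\Phi(-R)+N(2w/\kappa_R)^j.$$
The last term tends to zero. Letting $R\to\infty$ shows that $\varepsilon_j\to1$. ∎

*Proof of Theorem 2.* Take $q=\lceil N^{2/\lfloor k/2\rfloor}\rceil$ and $m=\lceil N^{2/(k+4)}\log N\rceil$. Keep only the hubs and the nodes of the verifiers, including their inputs. The number of these nodes is at most
$$2kqms\le CN^{6/k+3/(k+4)}\log N\le N^{9/k}.$$
Assumption 1 passes to this marginal. Lemmas 3 and 4 still apply, since their proofs read only these coordinates of a generated point.

If $\varepsilon_2>N^{-2/(k+4)}$, there is nothing to prove. Otherwise $\Delta\le CN^{-1/(k+4)}$, and (10) with $j=k$ gives the claim. ∎

### C.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The minimum of $r_j$ is of order $N^{-2/(j+4)}$. Moreover, $r_j(h)\lesssim N^{-2/(j+4)}$ forces $h$ to equal $N^{-1/(j+4)}$ up to logarithmic factors. Theorem 1 and Proposition 1(c) now give the first two claims. If $h^2\lesssim N^{-1/3}$, then $Nh^7\lesssim N^{-1/6}$, so the last part of Theorem 1 applies. ∎

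*Proof of Corollary 2.* We use the worst-case argument of [3]. By (1) and (3), some query $(i,S)$ with $|S|<k$ has error $\delta\ge cN^{-2/(k+4)}/\log N$. Choose an isolated node $i'\notin S\cup\{i\}$, so that $X_i\perp\!\!\!\perp X_{i'}\mid X_S$.

Choose a set $F$ with $P_{S\cup\{i\}}(F)-(P_SQ_{i\mid S})(F)=\delta$. Let $T$ be the fraction of rows with $(X_S,X_i)\in F$. By Hoeffding's inequality, $T$ exceeds all $B$ resampled values with probability at least $1-(B+1)e^{-n\delta^2/2}$, which tends to one. ∎

### C.6 Proof of Theorem 3

We learn by inverting the sampler, an idea from [19]. Let $F_N$ map the random bits used to draw $(\theta,\mathcal D)$ to $\mathcal D$. The learner applies the algorithm of Fact 2 to $\mathcal D$, recomputes an index $\theta'$ from the resulting bits, and outputs the sampler of $P_{\theta'}$.

For infinitely many $N$, the laws of $(\theta',\mathcal D)$ and $(\theta,\mathcal D)$ are within $O(1/N)$. So, with probability $1-O(1/N)$, the estimates $\widehat P_S$ computed from $\mathcal D$ satisfy Proposition 1(a) for both $P_\theta$ and $P_{\theta'}$. The triangle inequality completes the proof. ∎

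### C.7 Proof of Theorem 4

Put $\tau=N^{-\beta/(2\beta+D+1)}$. For a candidate $\pi$ for variable $i$, let $d(\pi)$ be its mean total variation distance from $\rho_i(\cdot\mid X_{-i})$ under $P$.

**Some candidate is accurate.** For the true blanket, the conditional density in Step 1 has error $\lesssim\tau$ before truncation, by Proposition 1(a) and the proof of (1). Capping and restricting is a contraction in $L^1$, and it moves $\rho_i$ by at most $2/N$ on average. Restoring the lost mass at most doubles the error. So some candidate $\pi^*$ has $d(\pi^*)\lesssim\tau$.

**The selected candidate is accurate.** This is the minimum distance argument of [18]. By Hoeffding's inequality, $|\hat e-e|\le t:=C\sqrt{\log N/N}$ for all candidates and sets, with probability $1-O(1/N)$. Since $|e(\pi^*,F)|\le d(\pi^*)$, we obtain $|e(\pi_i,F)|\le d(\pi^*)+2t$ for all $F\in\mathcal F_i$.

The mean total variation distance between $\pi_i$ and $\pi^*$ equals $e(\pi^*,F)-e(\pi_i,F)$ for $F=\{\pi_i>\pi^*\}$. Hence $d(\pi_i)\le3d(\pi^*)+2t\lesssim\tau$ for all $i$.

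**A sweep started from $P$.** Fix $|S|\le k$. The update of $i$ reads the results of at most $D$ other updates, all of smaller color. The final value of $x_S$ therefore depends on at most $k(D+1)^{2D}$ updates, and the rest can be omitted.

Each update is a Markov kernel $K_i$ with $d_{\rm TV}(PK_i,P)=d(\pi_i)$. Markov kernels contract total variation. So a sweep started from $P$ has $S$-marginal within $k(D+1)^{2D}\max_id(\pi_i)\lesssim\tau$ of $P_S$.

**A sweep started from the data.** Every coordinate is redrawn exactly once, from a density bounded by $M+1$ on $[-M,M]$. From any starting row, $x_S$ therefore has a density bounded by $(M+1)^k$ on $[-M,M]^S$.

Given the first two parts of $\mathcal D$, $Q_S$ is an average of $N/3$ independent such densities. Their mean is the marginal of the sweep started from $P$. By Cauchy–Schwarz, the expected $L^1$ distance from this mean is at most $\sqrt{3(2M)^k(M+1)^k/N}\lesssim N^{-1/2}$. McDiarmid's inequality makes the bound uniform over $S$, with probability $1-O(1/N)$. This proves the theorem. ∎

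It remains to check the claim about models (2) with out-degree at most $d$. Parents, children and co-parents number at most $2d+2$. Assumption 1 follows as in Lemma 2, because the active nodes always lie among $S$ and its children.

Let $\Xi=1+\sum_v|\xi_v|$, where the sum runs over $i$ and its children. Moving $x_i$ by at most $1/\Xi$ changes the log density by at most a constant. Since $\rho_i$ integrates to one, $\rho_i(X_i\mid X_{-i})\le C\,\Xi$. The Gaussian tail bound then gives Assumption 2.
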